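# An Accelerated Gradient Algorithm for the log-optimal Portfolio and its Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic algorithm is given that finds a portfolio of $m$ stocks whose expected log return is within $\epsilon$ of the optimum, using $O(\epsilon^{-1/2}\log^{5/2}(m/\epsilon))$ evaluations of the exact gradient. One evaluation costs as much as one iteration of Cover's algorithm, which can need order $1/\epsilon$ iterations. The constant in the bound is absolute. The price relatives are nonnegative, with finite expected log return for the uniform portfolio, and need not be bounded above or away from zero. We also prove that, for $m\ge\epsilon^{-3/2}$, every deterministic method using only values and gradients needs $\Omega(\epsilon^{-1/2})$ evaluations. The upper bound applies as well to Poisson maximum likelihood and to D-optimal design.

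**Keywords:** log-optimal portfolio, accelerated gradient method, EM algorithm, oracle complexity.

**AMS Subject Classification:** 91G10, 90C25, 90C60.

## §1. Introduction

This paper studies how many gradient evaluations are needed to compute a log-optimal portfolio.

Let $X=(X_1,\dots,X_m)^T\ge0$, $m\ge2$, be the random vector of price relatives of a market. We always suppose that $\mathsf E|\log(\mathbf 1^TX)|<\infty$, where $\mathbf 1=(1,\dots,1)^T$, and that stocks which vanish almost surely have been deleted. The growth rate of a portfolio $b$ and its optimal value are

$$W(b)=\mathsf E[\log(b^TX)],\qquad W^*=\sup_{b\in B}W(b),\qquad B=\{b\ge0:\mathbf 1^Tb=1\}.\tag{1}$$

The gradient of $W$ is $g(b)=\mathsf E[X/b^TX]$. When $X$ has the empirical distribution of a price record, one evaluation of $g$ is one pass through the data.

The classical method for (1) is Cover's iteration $b_i\leftarrow b_ig_i(b)$ [5], known in tomography as the EM algorithm [16]. Huang and Ye [10] put $b_i=w_i^2$ and obtained an adaptive method, whose step multiplies $b_i$ by $(1-\eta+\eta X_i/b^TX)^2$. They studied its convergence for price relatives bounded above and away from zero, and gave no rate. Both methods can need order $1/\epsilon$ steps to reach accuracy $\epsilon$ (Remark 1).

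The error of Cover's iteration after $N$ steps is at most $(\log m)/N$; see [11], [20] and the recent unified treatment of Chu and Li [3]. Bregman gradient and Frank–Wolfe methods also have rate $1/N$, with larger factors [1], [21]. For smooth problems Nesterov's method [14], [15] improves $1/N$ to $1/N^2$, but the curvature of $W$ on $B$ has no bound independent of the market. Smoothness relative to a reference function does not permit acceleration in general [8], and the $1/N^2$ bounds of [9] contain a factor that is known only after the run. Tsai, Cheng and Li [18] list acceleration for (1) among their open directions. Cutting-plane and interior-point methods depend only logarithmically on $1/\epsilon$, but their iteration bounds grow polynomially with the size of the problem. The closest positive result we know is an accelerated coordinate method for least squares with nonnegative data [6], where the Hessian is constant.

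We prove that, in every market as above,

$$O\big(\epsilon^{-1/2}\log^{5/2}(m/\epsilon)\big)\tag{2}$$

exact gradient evaluations suffice for accuracy $\epsilon$ (Theorem 2). To our knowledge, this is the first bound with an exponent of $1/\epsilon$ below one that is polylogarithmic in $m$ and free of constants depending on the market. For $m\ge\epsilon^{-3/2}$, every deterministic method using values and gradients needs $\Omega(\epsilon^{-1/2})$ evaluations (Theorem 3).

The main idea is to build the regularizer of Nesterov's method from $W$ itself. A rescaled copy of $-W$ has the required curvature, but minimizing it is a problem of the same kind as (1). As in [10], a power transformation of the variables helps. Our exponent is only slightly larger than one. It preserves the curvature up to a logarithmic factor, and it makes the subproblem solvable by a linearly convergent multiplicative iteration.

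Several ingredients are borrowed. The outer iteration is the dual averaging form of Nesterov's method [15], [19], analyzed through a contracted objective as in [7]. Exponents of the form $1+1/\log m$ go back to [13], [2]. A data-dependent regularizer with an inner solver was used by Sherman [17] for $\ell_\infty$ problems. The lower bound adapts the chain constructions of [13], [14]. The new parts are the regularizer and its solver (Lemmas 3 and 4), and the way the chain is hidden in a market.

Section 2 presents the algorithm. Section 3 contains its analysis and the lower bound, and Section 4 gives applications.

## §2. Algorithm descriptions

Inequalities, products, powers and minima of vectors are taken componentwise, and $\preceq$ is the order of positive semidefinite matrices. Put $B^\circ=\{b\in B:b>0\}$. We use only the following properties of the objective.

**A1:** $W$ is concave and twice continuously differentiable on $\{b>0\}$, and $W(tb)=W(b)+\log t$ for $t>0$. Each partial derivative $g_i=\partial_iW$ is positive and convex.

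Under **A1** we write $W^*=\sup_{B^\circ}W$, which is finite by concavity. Every market satisfies **A1**: the bound $X_i/b^TX\le1/b_i$ justifies differentiation under the expectation, and $X_i/b^TX$ is convex in $b$. The two definitions of $W^*$ agree, since $W((1-t)b+t\mathbf 1/m)\ge W(b)+\log(1-t)$.

**Lemma 1** Assume **A1** and let $H=-\nabla^2W$. For $a,b>0$, $v\ge0$ and $t>0$:

(a) $g(tb)=g(b)/t$, $H(tb)=H(b)/t^2$, $b^Tg(b)=1$ and $H(b)b=g(b)$;

(b) $g(b+v)\le g(b)$, the entries of $H$ are nonnegative, and $H(b+v)v\le g(b)-g(b+v)$;

(c) $H(b+v)\preceq H(b)$;

(d) $H(b)\preceq\operatorname{diag}\big((H(b)a)_i/a_i\big)$.

**Proof** Part (a) follows by differentiating $W(tb)=W(b)+\log t$.

For $v>0$, the convex function $t\mapsto g_i(b+tv)=g_i(v+b/t)/t$ tends to zero as $t\to\infty$, so it is nonincreasing. Continuity extends this to $v\ge0$ and gives the first two claims of (b). The third is the tangent inequality for $g_i$ at $b+v$.

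The function $b\mapsto W(b+v)-W(b)=\int_0^1v^Tg(b+tv)\,dt$ is convex, and its Hessian is $H(b)-H(b+v)$. This proves (c).

Part (d), a bound familiar from [12], follows from

$$\sum_i\frac{(Ha)_i}{a_i}d_i^2-d^THd=\frac12\sum_{i,j}H_{ij}a_ia_j\Big(\frac{d_i}{a_i}-\frac{d_j}{a_j}\Big)^2\ge0.\qquad\square$$

We remove the constraint $\mathbf 1^Tb=1$ by means of the convex function

$$V(b)=\mathbf 1^Tb-1+W^*-W(b),\qquad b>0.$$

Up to a constant, $V(w^2)$ is the Lyapunov function of [10]. On $B^\circ$ we have $V=W^*-W$, and the inequality $\log t\le t-1$ gives

$$0\le V(b/\mathbf 1^Tb)\le V(b).\tag{3}$$

The algorithm works in stages. Each stage has an integer parameter $K\ge2$, which determines

$$\Lambda=\lceil6\log(mK)\rceil,\qquad q=1+\frac1\Lambda,\qquad\sigma=\frac{30\Lambda}K,\qquad J=14\Lambda(\Lambda+1).\tag{4}$$

Note that $\Lambda\ge9$ and $e^\Lambda\ge(mK)^6$. The stage first computes an anchor $u\in B^\circ$. For $\zeta,z\ge0$ we then define

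$$\Gamma(\zeta)=K^2\Big[W(u)+\frac{g(u)^T\zeta}K-W\Big(u+\frac\zeta K\Big)\Big]+2\cdot\mathbf 1^T\zeta+\frac12\zeta^T\zeta,\qquad\psi(z)=\frac1q\Gamma(z^q).\tag{5}$$

The function $\psi$ is our regularizer. The gradient of $\Gamma$ is

$$\omega(\zeta)=K\big[g(u)-g(u+\zeta/K)\big]+2\cdot\mathbf 1+\zeta.\tag{6}$$

Once $g(u)$ is stored, $\omega(\zeta)$ costs one evaluation of $g$. The following procedure approximately minimizes $\psi(z)-c^Tz$ over $z\ge0$.

**Procedure M$(c)$:** Let $I=\{i:c_i>0\}$. Start with $\zeta_i=1$ for $i\in I$ and $\zeta_i=0$ otherwise. Perform $J$ times the simultaneous update

$$\zeta_i\leftarrow\Big(\frac{c_i\,\zeta_i^{1+1/q}}{\omega_i(\zeta)}\Big)^{1/2},\qquad i\in I,\tag{7}$$

and return $z=\zeta^{1/q}$.

**Algorithm A:** The input is an accuracy $\epsilon\in(0,1]$.

**Step 0** Set $\hat b=\mathbf 1/m$ and $K=2$.

**Step 1** Compute the anchor by averaging Cover's iteration:

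$$b^{(0)}=\frac{\hat b+K^{-2}\mathbf 1/m}{1+K^{-2}},\qquad b^{(j+1)}=b^{(j)}g(b^{(j)}),\qquad u=\frac1{\Lambda K}\sum_{j=0}^{\Lambda K-1}b^{(j)}.$$

**Step 2** Set $s_0=Ku$ and $z_0=c_0=0$. For $t=1,\dots,3K$, compute the vectors

$$y_t=\frac{s_{t-1}+z_{t-1}}{K+t},\qquad c_t=c_{t-1}+\frac{g(y_t)-\mathbf 1}\sigma,\qquad z_t=\mathrm M(c_t),\qquad s_t=s_{t-1}+z_t.$$

Then replace $\hat b$ by $s_{3K}/\mathbf 1^Ts_{3K}$. This completes one stage.

**Step 3** If only one stage has been run with the current $K$, go to Step 1. If two have been run and $64\Lambda/K^2\le\epsilon$, return $\hat b$. Otherwise double $K$, update (4), and go to Step 1.

The algorithm stores $O(m)$ numbers. For each evaluation of $g$ it performs $O(m)$ further operations, a real power being counted as one operation.

## §3. Convergence analysis of Algorithm A

We assume **A1** and first consider one stage. The next lemma is essentially known: the monotonicity is due to Cover [5], and the averaging argument appears in [4], [20].

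**Lemma 2** The anchor lies in $B^\circ$ and satisfies

$$V(u)\le V(\hat b)+K^{-2},\qquad u_i\ge e^{-\Lambda},\qquad g_i(u)\le1+\frac2K\le2\quad(1\le i\le m).$$

**Proof** By Lemma 1(a), all $b^{(j)}$ lie in $B^\circ$. By Lemma 1(d) with $a=b$, we have $H(b)\preceq\operatorname{diag}(g_i(b)/b_i)$, which says that $h\mapsto W(e^{h_1},\dots,e^{h_m})$ is convex. Hence, for $b\in B^\circ$,

$$W(b\,g(b))-W(b)\ge\sum_ib_ig_i(b)\log g_i(b)\ge\sum_ib_i(g_i(b)-1)=0.$$

Since $W$ is concave and increasing, $W(u)\ge W(b^{(0)})\ge W(\hat b)-\log(1+K^{-2})$. This is the first claim.

Next, $b_i^{(0)}\ge1/(2mK^2)$, so $u_i\ge1/(2mK^3\Lambda)$. Both $2mK^3$ and $\Lambda$ are at most $e^{\Lambda/2}$, which gives the second claim.

For the third, fix $b,b'>0$. The convex function $g_i$ equals one at $g_i(b)b$ and at $g_i(b')b'$. The vector $b+b'$ is $1/g_i(b)+1/g_i(b')$ times a convex combination of these two points. Therefore $1/g_i(b+b')\ge1/g_i(b)+1/g_i(b')$. With $M=\Lambda K$, the inequality of arithmetic and geometric means now yields

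$$\frac1{g_i(u)}\ge\frac1M\sum_{j<M}\frac1{g_i(b^{(j)})}\ge\Big(\frac{b_i^{(0)}}{b_i^{(M)}}\Big)^{1/M}\ge e^{-\Lambda/M}=e^{-1/K}.$$

Finally, $e^{1/K}\le1+2/K$. □

We have $\Gamma(0)=0$ and $\nabla^2\Gamma(\zeta)=H(u+\zeta/K)+\mathrm{Id}$. Lemmas 1 and 2 give

$$2+\zeta_i\le\omega_i(\zeta)\le2K+2+\zeta_i.\tag{8}$$

Thus $\Gamma$ is convex, increasing and nonnegative on $\{\zeta\ge0\}$. The next lemma shows that $\psi$ is strongly curved and yet bounded at every good portfolio. Its last part will be used for Procedure M.

**Lemma 3** (a) For $z>0$, $\;H(u+z/K)\preceq e^2\Lambda\,\nabla^2\psi(z)$.

(b) If $b\in B^\circ$ and $W(b)\ge W(u)$, then $\psi(b)\le5$.

(c) If $\zeta,\zeta'\ge0$ have the same support $I$, then

$$\Gamma(\zeta')\le\Gamma(\zeta)+\frac12\sum_{i\in I}\omega_i(\zeta)\,\zeta_i\Big[\Big(\frac{\zeta_i'}{\zeta_i}\Big)^2-1\Big].$$

**Proof** (a) We have $\partial_i\psi(z)=\omega_i(z^q)z_i^{q-1}$. Differentiating again and using the convexity of $\Gamma$, we get

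$$\nabla^2\psi(z)\succeq\Lambda^{-1}\operatorname{diag}\big(\omega_i(z^q)z_i^{q-2}\big).\tag{9}$$

Put $\xi=\min(z,z^q)$ and $p=u+\xi/K$. By Lemma 1(c) and (d),

$$H(u+z/K)\preceq H(p)\preceq\operatorname{diag}\Big(\frac{(H(p)(\xi+u))_i}{\xi_i+u_i}\Big).\tag{10}$$

By Lemma 1(a), (b) and Lemma 2,

$$H(p)\xi\le K[g(u)-g(p)]\le K[g(u)-g(u+z^q/K)],\qquad H(p)u\le H(p)p=g(p)\le2\cdot\mathbf 1.$$

So the numerator in (10) is at most $\omega_i(z^q)$. The denominator is at least $e^{-2}z_i^{2-q}$, as three cases show.

- If $z_i\ge1$, then $\xi_i=z_i\ge z_i^{2-q}$.
- If $e^{-\Lambda}\le z_i<1$, then $\xi_i=z_i^q=z_i^{2/\Lambda}z_i^{2-q}\ge e^{-2}z_i^{2-q}$.
- If $z_i<e^{-\Lambda}$, then $z_i^{2-q}\le e^{1-\Lambda}\le e\,u_i$.

Comparison with (9) proves (a).

(b) Homogeneity and concavity give $W(u+b/K)\ge W(u)+\log(1+1/K)$. Since $b^q\le b$ and $g(u)^Tb\le1+2/K$,

$$\psi(b)\le\Gamma(b)\le K^2\Big[\frac1K+\frac2{K^2}-\log\Big(1+\frac1K\Big)\Big]+\frac52\le5.$$

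(c) For $\zeta>0$, Lemma 1(d) with $a=\zeta$ and Lemma 1(b) give $\nabla^2\Gamma(\zeta)\preceq\operatorname{diag}(\omega_i(\zeta)/\zeta_i)$. With $Z=\operatorname{diag}(\zeta)$, the Hessian of $\rho\mapsto\Gamma(\sqrt\rho)$ at $\rho=\zeta^2$ is

$$\tfrac14Z^{-1}\big[\nabla^2\Gamma(\zeta)-\operatorname{diag}(\omega_i(\zeta)/\zeta_i)\big]Z^{-1}\preceq0.$$

Hence $\Gamma(\sqrt\rho)$ is concave for $\rho>0$, and by continuity for $\rho\ge0$. Claim (c) is its tangent inequality in the variables $\rho_i$, $i\in I$. □

**Lemma 4** Let $c\le K^2\mathbf 1$ and $P(z)=\psi(z)-c^Tz$. Then $z=\mathrm M(c)$ lies in $[0,K^2]^m$ and satisfies

$$P(z)\le\min_{z'\ge0}P(z')+e^{-6\Lambda}.$$

**Proof** The function $P$ is continuous and coercive on the orthant, so it has a minimizer $z^*$. Put $\zeta^*=(z^*)^q$, $\omega^*=\omega(\zeta^*)$ and $\delta=1-1/q=1/(\Lambda+1)$. The derivative $\partial_i\psi$ is zero when $z_i=0$ and positive otherwise. The optimality conditions therefore show that $z^*$ has support $I$ and

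$$c_i=\omega_i^*(\zeta_i^*)^\delta,\qquad i\in I.\tag{11}$$

By (8) and (11), $\zeta_i^*\le K^2$. Let $\zeta$ be an iterate of (7) and $\zeta'$ the next one. Both have support $I$, and (8) gives $(\zeta_i')^2\le K^2\zeta_i^{1/q}$. So all iterates lie in $[0,K^2]^m$, and so does the output.

For $i\in I$ put $\pi_i=\omega_i^*\zeta_i^*=c_iz_i^*$ and $v_i=\zeta_i/\zeta_i^*$. All sums below run over $I$. Define

$$L(\zeta)=\Gamma(\zeta)-\Gamma(\zeta^*)-\sum\pi_i\log v_i.$$

Since $v_i^{1/q}-1\ge q^{-1}\log v_i$,

$$0\le P(\zeta^{1/q})-P(z^*)=\frac{\Gamma(\zeta)-\Gamma(\zeta^*)}q-\sum\pi_i(v_i^{1/q}-1)\le\frac{L(\zeta)}q.\tag{12}$$

Write $\omega=\omega(\zeta)$. By (7) and (11), $(\zeta_i'/\zeta_i)^2=v_i^{-\delta}\omega_i^*/\omega_i$. Lemma 3(c) then gives

$$2[L(\zeta')-L(\zeta)]\le\sum\Big[\pi_iv_i^{1-\delta}-\omega_i\zeta_i+\delta\pi_i\log v_i+\pi_i\log\frac{\omega_i}{\omega_i^*}\Big].$$

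Apply $v^{1-\delta}\le1+(1-\delta)(v-1)$ to the first term and $\log t\le t-1$ to the last. The right side is then at most

$$(1-\delta)\,\omega^{*T}(\zeta-\zeta^*)-\omega^T(\zeta-\zeta^*)+\delta\sum\pi_i\log v_i.$$

Convexity gives $\omega^{*T}(\zeta-\zeta^*)\le\Gamma(\zeta)-\Gamma(\zeta^*)\le\omega^T(\zeta-\zeta^*)$, so this expression is at most $-\delta L(\zeta)$. We have proved

$$L(\zeta')\le(1-\delta/2)L(\zeta).$$

At the starting point, (8) and $\pi_i\le K^4$ give

$$L\le m(2K+3)+mK^4\log K^2\le2mK^5\le e^\Lambda.$$

Since $J\delta/2=7\Lambda$, the final value of $L$ is at most $e^{-6\Lambda}$. Now use (12). □

**Theorem 1** Assume **A1**. A stage with parameter $K$ uses at most $47K\Lambda^2$ evaluations of $g$. It transforms $\hat b\in B^\circ$ into a portfolio $\hat b^+\in B^\circ$ with

$$V(\hat b^+)\le\frac14V(\hat b)+\frac{38\Lambda}{K^2}.$$

**Proof** The number of evaluations is at most $\Lambda K+3K(1+J)\le47K\Lambda^2$.

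For $t\le3K$ we have $y_t\ge u/4$, so $g(y_t)\le8\cdot\mathbf 1$ and $c_t\le(21K/\sigma)\mathbf 1\le K^2\mathbf 1$. Thus Lemma 4 applies at every step. Put

$$A_t=K+t,\qquad\bar z_t=\frac{s_t}{A_t},\qquad\ell_t(z)=V(y_t)+\nabla V(y_t)^T(z-y_t),\qquad\Psi_t=\sigma\psi+\sum_{j=1}^t\ell_j.$$

Since $\nabla V=\mathbf 1-g$, the function $\Psi_t(z)$ differs from $\sigma(\psi(z)-c_t^Tz)$ by a constant. Also $\sigma\le15\Lambda\le e^\Lambda/2$. Hence

$$\Psi_t(z_t)\le\min_{z\ge0}\Psi_t(z)+\tfrac12e^{-5\Lambda}.\tag{13}$$

This also holds for $t=0$, where $\Psi_0(z_0)=0$ is the minimum.

Fix $t\ge1$ and let $\phi(z)=A_tV((s_{t-1}+z)/A_t)$. We have $s_{t-1}\ge Ku$ and $A_t\le4K$. Lemma 1(a), (c), Lemma 3(a) and $4e^2<30$ give, for $z>0$,

$$\nabla^2\phi(z)=A_tH(s_{t-1}+z)\preceq\frac4KH(u+z/K)\preceq\sigma\nabla^2\psi(z).\tag{14}$$

Let $D(z)=\phi(z)-\phi(z_{t-1})-\nabla\phi(z_{t-1})^T(z-z_{t-1})$. By (14) and continuity, $\chi=\Psi_{t-1}-D$ is convex on $\{z\ge0\}$.

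Put $d=z_t-z_{t-1}$. Lemmas 2 and 4 give $|d|\le K^2e^\Lambda u$. The entries of $H(u)$ are nonnegative and $u^TH(u)u=1$. So, for all $z\ge0$,

$$d^T\nabla^2\phi(z)\,d\le\frac4Kd^TH(u)d\le4K^3e^{2\Lambda}\le e^{3\Lambda}.$$

For $\tau=e^{-4\Lambda}$ it follows that $D(z_{t-1}+\tau d)\le\frac12e^{-5\Lambda}$. The convexity of $\chi$ and (13) now yield

$$\chi(z_t)-\chi(z_{t-1})\ge\frac{\chi(z_{t-1}+\tau d)-\chi(z_{t-1})}\tau\ge-e^{-\Lambda},$$

that is,

$$D(z_t)\le\Psi_{t-1}(z_t)-\Psi_{t-1}(z_{t-1})+e^{-\Lambda}.\tag{15}$$

On the other hand, $\bar z_t-y_t=d/A_t$, so $D(z_t)=A_t[V(\bar z_t)-\ell_t(\bar z_t)]$. Since $\ell_t$ is affine and $\ell_t\le V$,

$$A_t\ell_t(\bar z_t)=A_{t-1}\ell_t(\bar z_{t-1})+\ell_t(z_t)\le A_{t-1}V(\bar z_{t-1})+\ell_t(z_t).$$

Together with (15), this gives

$$A_tV(\bar z_t)-A_{t-1}V(\bar z_{t-1})\le\Psi_t(z_t)-\Psi_{t-1}(z_{t-1})+e^{-\Lambda}.$$

Sum over $t=1,\dots,3K$, noting that $\bar z_0=u$, and use (13) once more. For every $b\in B^\circ$,

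$$4KV(\bar z_{3K})\le KV(u)+3KV(b)+\sigma\psi(b)+(3K+1)e^{-\Lambda}.$$

Let $b$ run through a sequence with $W(b)\ge W(u)$ and $V(b)\to0$. By Lemma 3(b), Lemma 2 and (3),

$$V(\hat b^+)\le\frac{V(\hat b)+K^{-2}}4+\frac{150\Lambda}{4K^2}+e^{-\Lambda}\le\frac14V(\hat b)+\frac{38\Lambda}{K^2}.\qquad\square$$

The main result follows by chaining the stages.

**Theorem 2** Let $W$ satisfy **A1**; in particular, $W$ may be the growth rate of any market described in §1. For $0<\epsilon\le1$, Algorithm A returns $\hat b\in B^\circ$ with $W^*-W(\hat b)\le\epsilon$ after at most

$$C\,\epsilon^{-1/2}\log^{5/2}(m/\epsilon)$$

exact evaluations of $g$, where $C$ is an absolute constant.

**Proof** We claim that $V(\hat b)\le64\Lambda/K^2$ after the two stages with parameter $K$. Before these stages the error is at most $256\Lambda/K^2$. For $K>2$ this follows by induction, since $\Lambda$ increases with $K$. For $K=2$ it follows from $W^*\le W(\mathbf 1)=W(\mathbf 1/m)+\log m$. By Theorem 1, the error after the two stages is at most

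$$\Big(\frac{256}{16}+\frac{38}4+38\Big)\frac\Lambda{K^2}\le\frac{64\Lambda}{K^2}.$$

This proves the claim, and the stopping rule gives the stated accuracy.

The final $K$ satisfies $K^2\le256\Lambda/\epsilon$. Since $\Lambda\le7\log(mK)\le7mK$, we get $K\le1792\,m/\epsilon$, and so $\Lambda=O(\log(m/\epsilon))$. The total number of evaluations is at most

$$2\cdot47\Lambda^2(K+K/2+\cdots)\le188K\Lambda^2=O(\epsilon^{-1/2}\Lambda^{5/2}).\qquad\square$$

We finish this section with the lower bound. A *deterministic first-order method with $N$ queries* chooses points $b^1,\dots,b^N>0$ and receives $W(b^t)$ and $g(b^t)$ after each choice. It then outputs $b^{N+1}\in B$. Each point may be an arbitrary function of the preceding answers.

The usual lower bounds hide a chain of variables by a rotation, which would destroy the nonnegativity of $X$. We hide the chain in a fractional partition of the stocks.

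**Theorem 3** Let $N\ge1$ and $m\ge50N^3$. For every deterministic first-order method with $N$ queries, there is a market of $m$ stocks with finitely many outcomes on which

$$W^*-W(b^{N+1})\ge\frac1{1280N^2}.$$

Consequently, for $m\ge\epsilon^{-3/2}$, such a method can guarantee accuracy $\epsilon$ only if $N\ge(1280\,\epsilon)^{-1/2}$.

**Proof** *A chain of $k$ assets.* Put $k=3N+1$, $\gamma=1/(4k)$ and $a_j=2/(1+(-1)^j\gamma)$, so that $1/a_{j-1}+1/a_j=1$. Define $\beta^*\in R^k$ by

$$\beta_k^*=a_k/2,\qquad\beta_j^*=a_j-\beta_{j+1}^*\quad(j<k).$$

Since $|a_j-2|\le2\gamma/(1-\gamma)$, we have $|\beta_j^*-1|\le2k\gamma/(1-\gamma)\le8/15$. Thus $\beta^*>0$, and $\alpha=\beta_1^*(1-1/a_1)$ lies in $(0,1)$. Let $S=\alpha+k-\frac12$ and

$$f(\beta)=\frac1S\Big[\alpha\log\beta_1+\sum_{j=1}^{k-1}\log(\beta_j+\beta_{j+1})+\frac12\log\beta_k\Big]=\sum_{j=0}^kp_j\log r_j(\beta).$$

Here $r_0,\dots,r_k$ are the displayed linear forms, in order, and their weights $p_j$ sum to one.

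By construction $\nabla f(\beta^*)=\mathbf 1/S$. Since $\beta^T\nabla f(\beta)=1$, the point $\beta^\circ=\beta^*/S$ lies in the simplex, and $\nabla f(\beta^\circ)=\mathbf 1$. For $\beta$ in the simplex put $\rho_j=r_j(\beta)/r_j(\beta^\circ)$. Then $\sum p_j\rho_j=\beta^T\nabla f(\beta^\circ)=1$, so

$$f(\beta^\circ)-f(\beta)=\sum_{j=0}^kp_j(\rho_j-1-\log\rho_j).\tag{16}$$

All terms are nonnegative, with the value $+\infty$ allowed.

Suppose that $\beta_{N+1}=\dots=\beta_k$. The indices $N+1,\dots,k-1$ form $N$ pairs of consecutive integers. In each pair the two ratios are $x(1+\gamma)$ and $x(1-\gamma)$ for some $x\ge0$. The pair contributes

$$\frac{2(x-1-\log x)-\log(1-\gamma^2)}S\ge\frac{\gamma^2}S$$

to (16). As $S\le5N$ and $k\le4N$, we obtain

$$f(\beta^\circ)-f(\beta)\ge\frac{N\gamma^2}S\ge\frac1{1280N^2}.\tag{17}$$

*Hiding the chain.* We construct vectors $\mu_1,\dots,\mu_k\in[0,1]^m$ with sum $\mathbf 1$. The market takes the values $\mu_1,\ \mu_1+\mu_2,\ \dots,\ \mu_{k-1}+\mu_k,\ \mu_k$ with probabilities $p_0,\dots,p_k$. Then $W(b)=f(\beta(b))$, where $\beta_j(b)=\mu_j^Tb$.

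Put $b^0=\mathbf 1$ and $\nu_t=\mathbf 1-\sum_{j<t}\mu_j$. For $t=1,\dots,k$, and after seeing $b^t$ if $t\le N+1$, choose $\mu_t$ as a vertex of the polytope

$$\Big\{\mu:\ 0\le\mu\le\nu_t,\quad\mu^Tb^\tau=\frac{\nu_t^Tb^\tau}{k-t+1}\ \text{ for }0\le\tau\le\min(t,N+1)\Big\}.$$

This polytope is nonempty, since it contains $\nu_t/(k-t+1)$. For fixed $\tau$, the constraints keep $\nu_t^Tb^\tau/(k-t+1)$ constant for $\max(\tau,1)\le t\le k$. Taking $\tau=0$ gives $\mathbf 1^T\mu_t=m/k$ and $\mu_k=\nu_k$. For $1\le\tau\le N+1$ we get

$$\beta_\tau(b^\tau)=\beta_{\tau+1}(b^\tau)=\dots=\beta_k(b^\tau).\tag{18}$$

We must check that query $\tau$ can be answered when only $\mu_1,\dots,\mu_\tau$ have been chosen. By (18), these vectors determine $\beta=\beta(b^\tau)>0$, and hence $W(b^\tau)$. Moreover $\partial_jf(\beta)=1/(S\beta_\tau)$ for all $j>\tau$. Therefore

$$g(b^\tau)=\sum_{j\le\tau}\partial_jf(\beta)\,\mu_j+\frac{\nu_{\tau+1}}{S\beta_\tau}$$

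is determined as well. All answers are thus consistent with the final market.

*The optimal value.* Call stock $i$ split if $0<\mu_{t,i}<\nu_{t,i}$ for some $t$. A vertex has at most $N+2$ coordinates strictly between their bounds, so at most $k(N+2)$ stocks are split. For every other stock, all $\mu_{t,i}$ belong to $\{0,1\}$.

Since $k^2(N+2)\le48N^3<m$, we have $\mathbf 1^T\mu_t>k(N+2)$. So for each $t$ some stock has $\mu_{t,i}=1$. It follows that $\beta(B)$ is the whole simplex of $R^k$, and $W^*\ge f(\beta^\circ)$. Now (18) with $\tau=N+1$ and (17) prove the first assertion.

If $m\ge\epsilon^{-3/2}$ and $N<(1280\,\epsilon)^{-1/2}$, then $m\ge50N^3$ and the error exceeds $\epsilon$. This proves the second assertion. □

**Remark 1** The earlier iterations do not attain (2). Take the deterministic market $X=(1,1-1/N)^T$, $N\ge2$, and equal initial weights. A step of Cover's iteration, or of the iteration of [10] with learning rate in $(0,1]$, multiplies $b_2/b_1$ by at least $(1-1/N)^2$. After $N$ steps the normalized portfolio still has $b_2\ge1/17$, so its error is at least $1/(17N)$.

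**Remark 2** When $m$ lies between $\epsilon^{-3/2}$ and a fixed power of $1/\epsilon$, Theorems 2 and 3 determine the deterministic first-order complexity of (1) up to a factor $O(\log^{5/2}(2/\epsilon))$. The best power of the logarithm remains open. Our analysis assumes exact gradients and exact real arithmetic. The constants are large, and we make no claim about practical running times.

## §4. Applications

**The best rebalanced portfolio of a price record.** Let $x(1),\dots,x(n)$ be nonzero nonnegative vectors with $R$ nonzero entries in total, and suppose that no stock vanishes on every day. For their empirical distribution, one evaluation of $g$ takes $O(R)$ operations. Algorithm A therefore reaches accuracy $\epsilon$ in

$$O\big(R\,\epsilon^{-1/2}\log^{5/2}(m/\epsilon)\big)$$

operations. With $\epsilon=1/(100n)$, the wealth $\prod_t\hat b^Tx(t)$ is at least 99% of that of the best constant rebalanced portfolio. This takes $O(\sqrt n\log^{5/2}(mn))$ passes through the data, where the bound for Cover's iteration is $O(n\log m)$. Maximum likelihood estimation of the weights of a mixture with $m$ known components is the same problem, with $x_i(t)$ the density of component $i$ at observation $t$.

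**Poisson inverse problems.** In emission tomography [16] one observes counts $n_j$ with total $n>0$ and maximizes

$$\mathcal L(\lambda)=\sum_j\big[n_j\log(Q\lambda)_j-(Q\lambda)_j\big],\qquad\lambda\ge0,$$

where $Q$ is a nonnegative matrix with $m$ columns. Suppose that every row with $n_j>0$ is nonzero. Delete the columns that meet no such row, since their intensities can be set to zero, and let $h_i$ be the column sums.

Optimizing over the scale of $\lambda$ gives $\sum_ih_i\lambda_i=n$. In the variables $b_i=h_i\lambda_i/n$, the function $\mathcal L/n$ is then, up to a constant, the growth rate of the market that takes the value $(Q_{ji}/h_i)_i$ with probability $n_j/n$. This reduction is standard; see [18]. Hence $\mathcal L/n$ is maximized to accuracy $\epsilon$ with $O(\epsilon^{-1/2}\log^{5/2}(m/\epsilon))$ multiplications by $Q$ and $Q^T$. No positive background intensity is required.

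**D-optimal design.** Let $v_1,\dots,v_m$ be nonzero vectors spanning a space of dimension $d$. Put $G(b)=\sum_ib_iv_iv_i^T$, regarded as an operator on that space, and $W(b)=d^{-1}\log\det G(b)$. This function is concave and satisfies $W(tb)=W(b)+\log t$. Its partial derivatives $g_i(b)=d^{-1}v_i^TG(b)^{-1}v_i$ are positive, and they are convex because matrix inversion is operator convex. So **A1** holds. Algorithm A finds a design with

$$\det G(\hat b)^{1/d}\ge e^{-\epsilon}\max_{b\in B}\det G(b)^{1/d}$$

after $O(\epsilon^{-1/2}\log^{5/2}(m/\epsilon))$ evaluations of the $m$ variances $v_i^TG(b)^{-1}v_i$. The corresponding bound for the multiplicative algorithm is of order $\epsilon^{-1}\log m$ [4], [20].
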